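\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cut}{\operatorname{Cut}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Liso}{L_{\mathrm{iso}}}
\newcommand{\Uiso}{U_{\mathrm{iso}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf The Exact Threshold for Spectral Clustering with k-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral clustering embeds a graph by its Laplacian eigenmap and then applies k-means. We determine the sharp worst-case threshold up to which this finds the minimum ratio cut. For a $k$-way partition of $n$ vertices, let $r$ be the largest inter-cluster degree divided by the smallest algebraic connectivity of a cluster. Boedihardjo, Deng and Strohmer proved recovery for $r\lesssim1/(c\ln n)$, where $c\ge k$ measures imbalance, and asked whether a constant $r$ suffices. First we remove the balance requirement from their perturbation bound. Then we prove a sharp bound on how far a vertex can move towards another cluster. Finally we deduce that the threshold for $r$ is $(4\ln\psi+o(1))/\ln n$ for every $k\ge3$, where $\psi$ is the real root of $\psi^3=\psi^2+1$, and $(4\ln\frac32+o(1))/\ln n$ for $k=2$. The guarantee is uniform in the number and the sizes of the clusters, and a polynomial-time k-means algorithm attains it.
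\end{abstract}

\section{Introduction}
A basic task in data analysis is to split a graph into weakly connected pieces. Let $G$ be an undirected graph on a set $V$ of $n$ vertices, with weights $w_{xz}\ge0$ and Laplacian
\[(Lf)(x)=\sum_z w_{xz}\,(f(x)-f(z)).\]
Write $\cut(S,S')$ for the total weight between disjoint sets $S$ and $S'$. The minimum ratio cut problem asks for a partition into $k\ge2$ nonempty sets that minimizes
\[\operatorname{RatioCut}(\{V_i\}_{i=1}^k)=\sum_{i=1}^k\frac{\cut(V_i,V_i^c)}{|V_i|}.\]
The objective is $\tr(U^TLU)$ when the columns of $U$ are the normalized indicators of the $V_i$. Allowing arbitrary orthonormal columns leads to Algorithm~\ref{alg}.

\begin{algorithm}[h!]
\caption{Spectral clustering with k-means}\label{alg}
\begin{algorithmic}[1]
\State Form $U\in\mathbb R^{n\times k}$ from orthonormal eigenvectors for the $k$ smallest eigenvalues of $L$.
\State Represent each vertex $x$ by the row $u_x\in\mathbb R^k$ of $U$.
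\State Return a partition that minimizes the k-means cost of the points $u_x$.
\end{algorithmic}
\end{algorithm}

Put $P=UU^T$. If $Z$ is the matrix that averages over the parts of a partition, the k-means cost of that partition is $\|(I-Z)U\|_F^2=k-\ip PZ$. The last step therefore has the relaxation of Peng and Wei~\cite{PW},
\begin{equation}\label{sdp}
\max\ \ip PZ\qquad\text{s.t.}\quad Z\succeq0,\quad Z\ge0,\quad Z\one=\one,\quad\tr Z=k,
\end{equation}
a semidefinite program (SDP) that can be solved in polynomial time.

Fix a planted partition $\{V_i\}_{i=1}^k$ into connected clusters of sizes $n_i\ge2$. Let $L_i$ be the Laplacian of the subgraph induced on $V_i$, and let $d_\delta(x)$ be the weight joining $x$ to clusters other than its own. Following~\cite{BDS}, set
\[r=\frac{\max_x d_\delta(x)}{\min_i\lambda_2(L_i)},\qquad c=\max_i\frac n{n_i}.\]
By \cite[Theorem~2.2]{BDS}, the planted partition is the unique minimum ratio cut whenever $r<1/2$. This paper answers the following question: how large can $r$ be before Algorithm~\ref{alg} may miss it? The answer, Theorem~\ref{thm:main}, is $(1.5289\ldots+o(1))/\ln n$ for $k\ge3$ and $(1.6218\ldots+o(1))/\ln n$ for $k=2$.

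\subsection{Related work}
The closest work is that of Boedihardjo, Deng and Strohmer~\cite{BDS}. Let $\Uiso$ have the normalized cluster indicators as columns, and let $\tilde V$ be the orthogonal matrix that minimizes $\|U\tilde V-\Uiso\|_F$. Building on Damle and Sun~\cite{DS}, they prove for $n_i\ge3$ that
\begin{equation}\label{old}
r\le\frac1{16(1+c)\ln n}\quad\Longrightarrow\quad\|U\tilde V-\Uiso\|_{2,\infty}\le32(r^2+r\ln n)\sqrt{c/n}.
\end{equation}
They conclude that \eqref{sdp} recovers the partition if, in addition, $32\sqrt c\,(r^2+r\ln n)<1/5$. We know of no stronger published guarantee of this kind for Algorithm~\ref{alg}. Ling and Strohmer~\cite{LS} reach $r<1/4$ with a different algorithm, an SDP applied to $L$ itself. For the normalized Laplacian, \cite{PSZ,MS} bound the misclassified volume, and the gap assumption of~\cite{MS} is independent of $k$ for almost balanced clusters. Those results concern approximate recovery. Exact recovery in random graphs is studied in~\cite{Lei,DLS}, among others.

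Several of our tools are classical. We use contour integrals of the resolvent~\cite{Kato} and the Stroock--Varopoulos inequality~\cite{Str,Var}. The passage from a spectral gap to $\ell^p$ decay, by that inequality or by interpolation, is known; see~\cite{CGR} and the result of F.-Y.~Wang recalled there. Stopped random walks describe low eigenfunctions in the theory of metastability~\cite{BEGK}, and stopping a walk on a large set of good vertices is an idea from the study of mixing times~\cite{BHP}. Our certificate for \eqref{sdp} has the general form used in~\cite{IMPV,LLLSW}. The correction term in it is chosen differently, to avoid any dependence on $k$.

\subsection{Notation}
We write $\one_i$ for the indicator of $V_i$ and $\one$ for the all-ones vector. The matrix $Q=\Uiso\Uiso^T$ averages over the planted clusters. We split $L=\Liso+L_\delta$ into the Laplacians of the edges within and between clusters. For a matrix, $\|\cdot\|_p$ is the $\ell^p\to\ell^p$ norm and $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row. Absolute values, powers of vectors and the symbol $\le$ are understood entrywise, while $\preceq$ is the semidefinite order. The bracket $[\,\cdot\,]$ around a statement is $1$ if it is true and $0$ otherwise.

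\section{Main results}
\subsection{A perturbation bound for clusters of arbitrary sizes}\label{s:norm}
The rows of $\Uiso$ have lengths $n_i^{-1/2}$, which may differ greatly. Every row of $Q$, however, has $\ell^1$ norm one. Comparing $P$ with $Q$ in $\|\cdot\|_\infty$ thus treats all clusters alike. All proofs are in Section~\ref{s:proofs}.

\begin{theorem}\label{thm:norm}
If $n\ge8$ and $r\le1/(8\ln n)$, then
\[\|P-Q\|_\infty\le40\,r\ln n\qquad\text{and}\qquad\|U\tilde V-\Uiso\|_{2,\infty}\le29\,r\ln n\,\sqrt{c/n}.\]
\end{theorem}

This gives the conclusion of \eqref{old} under a hypothesis that does not involve $c$.

\subsection{A sharp bound on the displacement towards another cluster}\label{s:dir}
For k-means, what matters is the displacement of a point towards a competing centroid. Let $\mu_i=U^T\one_i/n_i$ be the centroid of the embedded cluster $V_i$, and put
\[h_i=P\one_i,\qquad\alpha_i=\frac{\one_i^TP\one_i}{n_i},\qquad\omega_{ij}=\frac1{n_i}+\frac1{n_j}.\]
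Then $\|u_x-\mu_i\|_2^2=P_{xx}+(\alpha_i-2h_i(x))/n_i$, and we will see in \eqref{l2} that $1-4r^2\le\alpha_i\le1$. For $x\in V_i$ and $j\ne i$ define the \emph{displacement}
\[\ell_j(x)=\theta\,(1-h_i(x))+(1-\theta)\,h_j(x),\qquad\theta=\frac{n_j}{n_i+n_j}.\]
With this definition,
\begin{equation}\label{voronoi}
\|u_x-\mu_j\|_2^2-\|u_x-\mu_i\|_2^2=\omega_{ij}\big(1-2\ell_j(x)+O(r^2)\big).
\end{equation}
So $u_x$ crosses the hyperplane midway between the two centroids when its displacement passes $1/2+O(r^2)$. Let
\[\varphi_2(s)=e^s-1,\qquad\varphi_k(s)=(e^s-1)\cosh s\quad(k\ge3).\]

\begin{theorem}\label{thm:dir}
Fix $0<s\le\ln\frac32$ and suppose $r\le4s/\ln n$. Then for all $i\ne j$ and all $x\in V_i$,
\[\max\{1-h_i(x),\ \ell_j(x)\}\le\varphi_k(s)+o(1)\qquad(n\to\infty).\]
The error term depends only on $s$ and $n$.
\end{theorem}

The next example shows that the function $\varphi_k$ cannot be lowered.

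\begin{example}\label{ex}
Fix $k\ge2$ and $s>0$, and put $r_0=4s/\ln n$. Let $R\le\ln n$ be a large integer, and set
\[m=\lfloor n/R^3\rfloor,\qquad n_2=\dots=n_k=mR^2,\qquad n_1=n-(k-1)mR^2.\]
Each $V_i$ is a path with positions $1,\dots,n_i$, in which positions $a$ and $a+1$ are joined with weight $4a^2$. There are two kinds of edges between clusters.
\begin{itemize}
\item For $a\le m$, position $a$ of $V_1$ is joined with weight $r_0/R$ to each of the positions $(a-1)R+1,\dots,aR$ of $V_2$.
\item For $mR<a\le n_2$, position $a$ of $V_2$ is joined with weight $r_0$ to position $a$ of $V_3$ if $k\ge3$, and to position $a$ of $V_1$ if $k=2$.
\end{itemize}
Then $r\le r_0$ and $c\le2R$. Let $x$ be the first vertex of $V_1$. Along any sequence with $R\to\infty$,
\[\ell_2(x)\to\varphi_k(s)\qquad\text{and}\qquad\min_{O^TO=I}\|UO-\Uiso\|_{2,\infty}\ge\big(\tfrac18-o(1)\big)\,r_0\ln n\,\sqrt{c/n}.\]
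\end{example}

In particular, the factor $\ln n$ in the two-to-infinity bound is necessary, a point left undecided in~\cite{BDS}.

\subsection{The recovery threshold}\label{s:thr}
We say that spectral clustering \emph{succeeds} if $Q$ is the unique solution of \eqref{sdp}. In that case the planted partition is the unique minimizer of the k-means cost, and it is found in polynomial time. Let $\psi=1.4655\ldots$ be the real root of $\psi^3=\psi^2+1$, and put
\[\kappa_2=4\ln\tfrac32=1.6218\ldots,\qquad\kappa_k=4\ln\psi=1.5289\ldots\quad(k\ge3).\]
These numbers solve $\varphi_k(\kappa_k/4)=1/2$.

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] There is $n_0$, depending only on $\varepsilon$, such that spectral clustering succeeds whenever $n\ge n_0$ and
\[r\le\frac{\kappa_k-\varepsilon}{\ln n}.\]
The number and the sizes of the clusters are arbitrary.
\item[(b)] For every $n\ge8$, it succeeds whenever $r\le1/(120\ln n)$.
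\item[(c)] For every $k\ge2$ there is $c_0=c_0(k,\varepsilon)$ with the following property. For all large $n$, some graph with $c\le c_0$ and $r\le(\kappa_k+\varepsilon)/\ln n$ has a vertex that is embedded strictly closer to the centroid of another cluster than to its own. Its planted partition does not minimize the k-means cost.
\end{enumerate}
In all three cases the planted partition is the unique minimum ratio cut.
\end{theorem}

\section{Discussions}
The guarantee of~\cite{BDS} for \eqref{sdp} requires $r\ln n\le\min\{1/(16(1+c)),\,1/(160\sqrt c)\}$. Theorem~\ref{thm:main}(b) has a weaker requirement for every $c$. The gain is of order $c$, which is at least $k$ and can be of order $n$. Part (c) answers the open problem of~\cite{BDS} negatively for k-means rounding: no constant bound on $r$ suffices, even if it may depend on $k$. It applies equally to any method that ends at a fixed point of Lloyd's iteration. On these graphs the SDP of~\cite{LS} still finds the optimal cut.

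Example~\ref{ex} also explains the constant.
\begin{itemize}
\item {\bf The factor $4/\ln n$.} In a cluster with spectral gap one, a random walk may need time $\frac14\ln n$ to reach a typical vertex, and asymptotically it needs no more. If it changes cluster at rate $4s/\ln n$, it does so before that time with probability $1-e^{-s}$.
\item {\bf The number $\psi$.} The value of an eigenvector at the starting point is obtained by undoing its decay along the walk. For the slow mode shared by $V_2$ and $V_3$ this multiplies by $e^{2s}$, so arrival in $V_2$ carries the weight $(1+e^{2s})/2$. The product of the probability and the weight is $\varphi_3(s)$, which equals $1/2$ when $e^s=\psi$.
\end{itemize}

We have not computed $n_0(\varepsilon)$ or optimized the constant $120$. The weights in Example~\ref{ex} span a polynomial range, and we do not know the sharp constant for unweighted graphs. Nor does Theorem~\ref{thm:main}(c) cover rounding rules unrelated to the k-means cost.

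\section{Proofs}\label{s:proofs}
Rescale the weights so that $\lambda_2(L_i)\ge1$ for all $i$ and $d_\delta\le r$. Only these two inequalities are used, so $r$ may be replaced by any upper bound. The case $r=0$ is trivial, and we assume $0<r\le1/16$. Put
\[K=I-L_\delta/r,\qquad H=rI-L=rK-\Liso.\]
Both $K$ and $Q$ are symmetric stochastic matrices, so they are contractions on every $\ell^p$. The spectral gaps give $L\succeq\Liso\succeq I-Q$ and, for every real vector $f$,
\begin{equation}\label{poinc}
Q\big((f-Qf)^2\big)\le Q\big((\Liso f)^2\big).
\end{equation}
Call $A\subseteq V$ \emph{$\beta$-sparse} if $|A\cap V_i|\le\beta n_i$ for all $i$. By Cauchy--Schwarz, the coordinate projection $\Pi_A$ onto such a set satisfies
\begin{equation}\label{sparse}
\|Q\Pi_A\|_2\le\sqrt\beta.
\end{equation}

Since $0\preceq L_\delta\preceq2rI$, Weyl's inequality shows that $k$ eigenvalues of $H$ lie in $[-r,r]$ and the others are at most $r-1$. The projector for the first group is $P$, and $P\one=\one$. Moreover,
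\[\|(I-Q)P\|_2\le\|\Liso P\|_2=\|rKP-HP\|_2\le2r.\]
As $P$ and $Q$ have equal rank, it follows that
\begin{equation}\label{l2}
\|P-Q\|_2\le2r,\qquad(1-4r^2)I\preceq\Uiso^TP\Uiso\preceq I.
\end{equation}

\subsection{Proofs for Section~\ref{s:norm}}
\begin{lemma}\label{lem:res}
Let $2\le p\le1/(6r)$. Then $\|(\zeta-H)^{-1}\|_p\le6p$ on the circle $|\zeta|=1/p$, and
\[\|P-Q\|_p\le\frac{9pr}{1-3pr}.\]
\end{lemma}
\begin{proof}
The matrix $e^{-t\Liso}-Q$ has norm at most $e^{-t}$ on $\ell^2$ and at most $2$ on $\ell^\infty$. By Riesz--Thorin interpolation, its norm on $\ell^p$ is at most $2e^{-2t/p}$. For $|\zeta|=1/p$, the matrix
\[(\zeta+\Liso)^{-1}=\frac Q\zeta+\int_0^\infty e^{-\zeta t}(e^{-t\Liso}-Q)\,dt\]
therefore has norm at most $3p$ on $\ell^p$. Since $\zeta-H=\zeta+\Liso-rK$, a Neumann series gives the first claim, together with
\[\|(\zeta-H)^{-1}-(\zeta+\Liso)^{-1}\|_p\le\frac{9p^2r}{1-3pr}.\]
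Integrating the two resolvents around the circle and dividing by $2\pi\mathrm i$ yields $P$ and $Q$, respectively. This proves the second claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:norm}]
Use $\|\cdot\|_\infty\le n^{1/p}\|\cdot\|_p$ and Lemma~\ref{lem:res} with $p=\ln n$. This gives
\[\eta:=\|P-Q\|_\infty\le\tfrac{72e}5\,r\ln n\le40\,r\ln n.\]
For fixed $x$, the $k$ numbers $h_j(x)-\one_j(x)$ sum to zero, and their absolute values sum to at most $\eta$. Hence
\begin{equation}\label{rows}
\max_j|h_j(x)-\one_j(x)|\le\eta/2,\qquad\sum_j(h_j(x)-\one_j(x))^2\le\eta^2/2.
\end{equation}
The matrix $\tilde V$ is the orthogonal polar factor of $U^T\Uiso$. Thus $U\tilde V=P\Uiso M$ with $M=(\Uiso^TP\Uiso)^{-1/2}$, and $\|M-I\|_2\le3r^2$ by \eqref{l2}. From $U\tilde V-\Uiso=(P-Q)\Uiso M+\Uiso(M-I)$ we obtain
\[\|U\tilde V-\Uiso\|_{2,\infty}\le\Big(\frac\eta{\sqrt2}(1+3r^2)+3r^2\Big)\sqrt{c/n}\le29\,r\ln n\,\sqrt{c/n}.\qedhere\]
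\end{proof}

\subsection{Proofs for Section~\ref{s:dir}}
Fix any $s>0$ and set
\[r=\frac{4s}{\ln n},\qquad\tau=\frac{\ln n}4,\qquad y=e^s=e^{r\tau}.\]
We work along an arbitrary sequence of graphs with $n\to\infty$, and with arbitrary choices of clusters and vertices. The resulting bounds are therefore uniform. Implied constants depend only on $s$ and on parameters that are explicitly fixed.

For $m\in\mathbb Z$ define the real matrix
\[\Phi_m=\frac1{2\pi\mathrm i}\oint_{|\zeta|=6r}(\zeta/r)^m(\zeta-H)^{-1}\,d\zeta.\]
Lemma~\ref{lem:res} with $p=1/(6r)$, for which $n^{1/p}=e^{24s}$, and the identity $H(\zeta-H)^{-1}=\zeta(\zeta-H)^{-1}-I$ give
\begin{equation}\label{phi}
\|\Phi_m\|_\infty=O(6^m),\qquad H\Phi_m=r\Phi_{m+1}-r[m=-1]I.
\end{equation}
For $m\ge0$ we have $\Phi_m=(H/r)^mP$. Hence
\begin{equation}\label{series}
\|\Liso\Phi_m\|_\infty=O(6^mr)\quad(m\ge0),\qquad e^{tL}P=e^{rt}\sum_{m\ge0}\frac{(-rt)^m}{m!}\Phi_m.
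\end{equation}
From now on $0\le t\le\ln n$, so that $\|e^{tL}P\|_\infty=O(1)$. Define the cluster averages
\[E_{lj}(t)=\frac{\one_l^Te^{tL}P\one_j}{n_l}.\]
They are $O(1)$, and $\sum_jE_{lj}(t)=1$. Since $e^{tL}P\succeq P$, we also have $E_{ll}(t)\ge1-4r^2$.

The relation $QH=rQK$ gives $HP/r=QKP+(I-Q)P\cdot HP/r$. So $\|HP/r-QKQ\|_2\le4r$ by \eqref{l2}, and
\begin{equation}\label{reduced}
\|e^{tL}P-e^{rt}\exp(-rt\,QKQ)\,Q\|_2=O(r).
\end{equation}
We will also use the Stroock--Varopoulos inequality: for $f\ge0$ and $p>1$,
\begin{equation}\label{sv}
\ip{f^{p-1}}{Lf}\ge\frac{4(p-1)}{p^2}\ip{f^{p/2}}{Lf^{p/2}}.
\end{equation}
It follows, edge by edge, from Cauchy--Schwarz applied to $\int_{f(z)}^{f(x)}u^{p/2-1}du$.

Two lemmas are needed for Theorem~\ref{thm:dir}. The first says that few vertices lie in clusters where the average of $e^{tL}Pg$ exceeds $y^2$. The second provides a stopped random walk that avoids sets of that size.

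\begin{lemma}\label{lem:count}
For every $\eta>0$ there is $b>0$ such that, for large $n$, all real $g$ with $\|g\|_\infty\le1$ and all $0\le t\le\ln n$,
\[\#\{z:\ |(Qe^{tL}Pg)(z)|>y^2e^\eta\}\le e^{4t}n^{-b}.\]
\end{lemma}
\begin{proof}
Fix $\epsilon\in(0,1)$ with $(1-\epsilon)(1+\eta/(2s))>1$, and let $p=2(1-\epsilon)/r$. We will show that
\begin{equation}\label{lp}
\|e^{tL}Pg\|_p\le(1+o(1))\,e^{2rt}n^{1/p}.
\end{equation}
This suffices, because $Q$ contracts $\ell^p$ and Markov's inequality then bounds the count by
\[e^{4t}n^{1-(1-\epsilon)(1+\eta/(2s))+o(1)}.\]

Put $g_m=\Phi_mg$, $a_m=|g_m|+[m<0]\one$ and $\nu_m=\|a_m\|_p$. By \eqref{phi},
\[Lg_m=r(g_m-g_{m+1}+[m=-1]g),\qquad\Liso g_m=r(Kg_m-g_{m+1}+[m=-1]g).\]
Every real vector satisfies $L|f|\le|Lf|$. Together with $L\one=0$ and $Q\Liso=0$, this gives
\begin{equation}\label{three}
\begin{gathered}
La_m\le r(a_m+a_{m+1}),\qquad|\Liso g_m|\le r(Ka_m+a_{m+1}),\\
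|Qg_m|+[m<0]\one\le QKa_{m-1}.
\end{gathered}
\end{equation}
The last inequality comes from $Qg_m=QKg_{m-1}+[m=0]Qg$. We claim that, uniformly in $m$,
\begin{equation}\label{claim}
\nu_{m+1}\le(1+\epsilon)\nu_m\quad\Longrightarrow\quad\nu_m\le(1+O(r))\nu_{m-1}.
\end{equation}

Assume the left side and let $f=a_m^{p/2}$. Pair the first inequality of \eqref{three} with $a_m^{p-1}$, and use H\"older's inequality and \eqref{sv}. For large $n$ we get
\[\|(I-Q)f\|_2^2\le\ip f{Lf}\le\frac{p^2(2+\epsilon)r}{4(p-1)}\|f\|_2^2\le\Big(1-\frac\epsilon4\Big)\|f\|_2^2.\]
Thus $\|Qf\|_2\ge\frac12\sqrt\epsilon\,\|f\|_2$. Let $v=\big(Q((\Liso g_m)^2)\big)^{1/2}$, and let $A$ be the set where $|g_m-Qg_m|>4v/\sqrt\epsilon$. By \eqref{poinc} and Chebyshev's inequality, $A$ is $(\epsilon/16)$-sparse. Hence \eqref{sparse} gives
\[\|\Pi_{A^c}f\|_2\ge\|Qf\|_2-\|Q\Pi_Af\|_2\ge\tfrac14\sqrt\epsilon\,\|f\|_2.\]
Outside $A$ we have $a_m\le QKa_{m-1}+4v/\sqrt\epsilon$ by \eqref{three}. Also $\|v\|_p\le\|\Liso g_m\|_p\le3r\nu_m$, by Jensen's inequality and \eqref{three}. Therefore
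\[(\epsilon/16)^{1/p}\,\nu_m\le\|\Pi_{A^c}a_m\|_p\le\nu_{m-1}+12r\nu_m/\sqrt\epsilon.\]
Since $1/p=O(r)$, this proves \eqref{claim}.

Let $M=\lceil\ln(1/r)\rceil$. For $m\ge0$ we have $\nu_m\le\|g_m\|_2\le\sqrt n$, so $(1+\sqrt r)^{-m}\nu_m$ attains a positive maximum over $m\ge-M$. A maximizer $m>-M$ would satisfy both $\nu_{m+1}\le(1+\sqrt r)\nu_m$ and $\nu_m\ge(1+\sqrt r)\nu_{m-1}$. For large $n$ this contradicts \eqref{claim}. So the maximum is at $-M$, where $\nu_{-M}\le(1+O(6^{-M}))n^{1/p}$ by \eqref{phi}. As $M\sqrt r\to0$, we conclude that
\[\|\Phi_mg\|_p\le(1+o(1))(1+\sqrt r)^mn^{1/p}\qquad\text{uniformly in }m\ge0.\]
Summing the series in \eqref{series} proves \eqref{lp}.
\end{proof}

Let $(X_t)$ be the continuous-time walk with generator $-L$, which crosses each edge at a rate equal to its weight. It changes cluster at rate at most $r$. Stopping times may use independent randomness.

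\begin{lemma}\label{lem:stop}
Let $X_0=x\in V_i$, let $j\ne i$, and let $A_1$ be an $o(1)$-sparse set, possibly empty, with exit time $T_0$. There is a stopping time $T$ with $\min\{T_0,\ln n\}\le T\le\ln n$ and the following properties, where $Y$ is the index of the cluster containing $X_T$.
\begin{enumerate}
\item[(i)] $h_l(x)=\EE\,E_{Yl}(T)+o(1)$ for $l\in\{i,j\}$.
\item[(ii)] $\PP(T>(1+\eta)\tau)\to0$ for each fixed $\eta>0$, and $\PP(Y\ne i)\le1-1/y+o(1)$.
\item[(iii)] If $b>0$ is fixed and $S_t\subseteq V$ is a measurable family with $|S_t|=O(e^{4t}n^{-b})$, then $\PP(X_T\in S_T)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $l\in\{i,j\}$, \eqref{series} gives
\[\sup_{0\le t\le\ln n}|(I-Q)e^{tL}h_l|\le e^{4s}\sum_{m\ge0}\frac{(4s)^m}{m!}\,|(I-Q)\Phi_m\one_l|.\]
By \eqref{poinc} and \eqref{series}, the right side has root mean square $O(r)$ on every cluster. So the set $A_0$ where the left side exceeds $\sqrt r$ for some $l\in\{i,j\}$ is $O(r)$-sparse. The union $A=A_0\cup A_1$ is $\beta$-sparse for some $\beta=o(1)$.

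Kill the walk at rate one while it is outside $A$, and let $T$ be the minimum of the killing time and $\ln n$. The sub-probability distribution of the surviving walk is $f_t=e^{-t(L+\Pi_{A^c})}f_0$, where $f_0$ is the unit mass at $x$. Two orthogonal projectors satisfy $\|Q+\Pi_A\|_2\le1+\|Q\Pi_A\|_2$. Hence
\[L+\Pi_{A^c}\succeq2I-Q-\Pi_A\succeq(1-\sqrt\beta)I.\]
Fix $\gamma\in(0,1)$ and put $q=1+\gamma$. By \eqref{sv} and $4\gamma/q^2\le1$,
\[\frac d{dt}\|f_t\|_q^q=-q\ip{f_t^\gamma}{(L+\Pi_{A^c})f_t}\le-\frac{4\gamma}q(1-\sqrt\beta)\|f_t\|_q^q.\]
For large $n$ we have $(1-\sqrt\beta)/q\ge1-\gamma$. H\"older's inequality then gives, for every $S\subseteq V$,
\begin{equation}\label{mass}
\sum_{z\in S}f_t(z)\le\big(|S|\,e^{-4(1-\gamma)t}\big)^{\gamma/q}.
\end{equation}

Taking $S=V$ and $\gamma$ small proves the first part of (ii). In particular, with probability tending to one the walk is killed before time $\ln n$, and then $X_T\notin A$. The walk stays in $V_i$ until time $(1+\eta)\tau$ with probability at least $y^{-1-\eta}$. Letting $\eta\to0$ proves the second part of (ii).

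For (iii) take $\gamma<b/4$. By \eqref{mass}, the probability of being killed in $S_t$ at some time $t\le\ln n$ is at most
\[\int_0^{\ln n}\sum_{z\in S_t}f_t(z)\,dt=O\big(n^{(4\gamma-b)\gamma/q}\ln n\big)=o(1).\]

Finally, $(e^{tL}h_l)(X_t)$ is a martingale that is $O(1)$ up to time $\ln n$. Optional stopping gives $h_l(x)=\EE\,(e^{TL}h_l)(X_T)$. When $X_T\notin A$, the variable inside the expectation is within $\sqrt r$ of $E_{Yl}(T)$. This proves (i).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:dir}]
Now $y\le3/2$. Apply Lemma~\ref{lem:stop} with $A_1=\emptyset$. The random variables compared below are bounded, and inequalities between them are understood up to errors that tend to zero in probability. Such errors contribute $o(1)$ to expectations. We abbreviate $E_{lj}(T)$ to $E_{lj}$.

\medskip\noindent\emph{The case $k\ge3$.} Put $C=(1+y^2)/2$. Lemma~\ref{lem:count} with $g=2\one_l-\one$, combined with Lemma~\ref{lem:stop}(iii), gives $|2E_{Yl}-1|\le y^2$ for $l\in\{i,j\}$. Thus
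\begin{equation}\label{box}
1-E_{Yi}\le C,\qquad E_{Yj}\le C.
\end{equation}
Since $E_{ii}\ge1$, parts (i) and (ii) of Lemma~\ref{lem:stop} yield
\[1-h_i(x)\le(1-1/y)\,C+o(1)=\varphi_k(s)+o(1).\]
It remains to bound $\ell_j(x)=\EE\,\Lambda+o(1)$, where
\[\Lambda=\theta(1-E_{Yi})+(1-\theta)E_{Yj}.\]
Let $\vartheta=\min\{\theta,1-\theta\}$.

We first treat the event $Y\notin\{i,j\}$. Take $g=\one_j-\one_i+\sum_{l\ne i,j}\xi_l\one_l$ with independent uniform signs $\xi_l$. For fixed $t$ and $l\ne i,j$, the average of $e^{tL}Pg$ on $V_l$ is at least $E_{lj}(t)-E_{li}(t)+E_{ll}(t)$ with probability at least $1/4$. Indeed, it suffices that $\xi_l=1$ and that the other signs make a nonnegative contribution. Averaging Lemma~\ref{lem:count} over the signs, we see that the clusters $l\ne i,j$ with
\[E_{lj}(t)-E_{li}(t)+E_{ll}(t)>y^2e^\eta\]
contain at most $4e^{4t}n^{-b}$ vertices. By Lemma~\ref{lem:stop}(iii), $E_{Yj}-E_{Yi}\le y^2-1$ on our event. In other words, the slacks in the two inequalities \eqref{box} add up to at least $1$. Since $C\le2$,
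\begin{equation}\label{other}
\Lambda\le C-\vartheta\le C-\vartheta(C-1)\qquad\text{if }Y\notin\{i,j\}.
\end{equation}

For $Y\in\{i,j\}$ we use \eqref{reduced}. It gives $(1-\theta)E_{ij}(t)=\theta E_{ji}(t)=\Xi(rt)+O(r)$, where
\[\Xi(\sigma)=e^\sigma\sum_{m\ge1}\frac{(-\sigma)^m}{m!}\rho_m,\qquad\rho_m=\frac{\one_i^T(QKQ)^m\one_j}{n_i+n_j}.\]
As $(QKQ)^m$ is doubly stochastic, $0\le\rho_m\le\vartheta$. By Lemma~\ref{lem:stop}(ii) we may replace $rT$ by $\sigma=\min\{rT,s\}$. Then $E_{ii}\ge1$ and \eqref{box} give
\begin{equation}\label{ij}
\Lambda\le\Xi(\sigma)\quad\text{if }Y=i,\qquad\Lambda\le C-\theta(C-1)-\Xi(\sigma)\quad\text{if }Y=j.
\end{equation}
If $\Xi\le0$ on $[0,s]$, then \eqref{box} and \eqref{ij} show that $\Lambda\le C[Y\ne i]$, and we are done.

Otherwise $\Xi(\sigma_0)>0$ for some $\sigma_0\in(0,s]$. This forces $\sigma_0\rho_1\le\vartheta(\cosh\sigma_0-1)$, and hence $s\rho_1\le\vartheta(\cosh s-1)$. Bounding the even and the odd terms separately, we find on all of $[0,s]$ that
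\[\Xi\le\vartheta y(\cosh s-1),\qquad-\Xi\le\vartheta y(\cosh s-1+\sinh s-s).\]
Therefore
\[|\Xi|\le\vartheta y(y-1-\ln y)\le\vartheta\,\frac{y(y-1)^2}2\le\vartheta\Big(1-\frac1y\Big)(C-1),\]
where the last step is the inequality $y^2\le y+1$. Together with \eqref{other} and \eqref{ij}, this yields
\[\Lambda\le\vartheta(1-1/y)(C-1)+\big(C-\vartheta(C-1)\big)[Y\ne i].\]
Take expectations and use Lemma~\ref{lem:stop}(ii). The terms containing $\vartheta$ cancel, leaving $\ell_j(x)\le(1-1/y)C+o(1)$.

\medskip\noindent\emph{The case $k=2$.} Here $\ell_j(x)=1-h_i(x)$. Let $\lambda=\lambda_2(L)$ and $a=n_i/n$. The Rayleigh quotient of $\one_i-a\one$ gives $\lambda\le n\cut(V_i,V_j)/(n_in_j)$. So $\lambda a\le r$ and $\lambda(1-a)\le r$. The vector $h_i-a\one$ is an eigenvector for $\lambda$, and \eqref{l2} implies
\[E_{li}(t)=a+e^{\lambda t}([l=i]-a)+o(1).\]
With $T'=\min\{T,\tau\}$, Lemma~\ref{lem:stop} now gives
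\[a+e^{-\lambda\tau}(h_i(x)-a)=\EE\Big(a+e^{-\lambda(\tau-T')}([Y=i]-a)\Big)+o(1).\]
The variable on the right is nonnegative. When $Y=i$, convexity of the exponential shows that it is at least $e^{-\lambda(1-a)(\tau-T')}\ge e^{rT'}/y$.

Let $J$ be the time at which the walk first leaves $V_i$. The process $e^{rt}[J>t]$ is a submartingale, so $\EE(e^{rT}[Y=i])\ge1$. Replacing $T$ by $T'$ changes this by $o(1)$, so the right side of the last display is at least $1/y-o(1)$. Writing $u=\lambda\tau\le2s$, we obtain
\[h_i(x)\ge e^{u-s}-a(e^u-1)-o(1),\qquad a\le1,\quad au\le s.\]
If $u\le s$, the main term is at least $1-e^u(1-1/y)\ge2-y$. If $u\ge s$, it is at least $e^{u-s}-s\int_0^1e^{ut}dt$. This expression equals $2-y$ at $u=s$, and its derivative in $u$ is at least $e^u(e^{-s}-s/2)>0$. In both cases $1-h_i(x)\le y-1+o(1)$.
\end{proof}

\begin{proof}[\bf Proof of the claims in Example~\ref{ex}]
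The adjoint form of Hardy's inequality \cite[Chapter~IX]{HLP} states that
\[\sum_{a\ge1}\Big(\sum_{b\ge a}\frac{v_b}b\Big)^2\le4\sum_{b\ge1}v_b^2.\]
On a path with $N$ vertices, take $v_b=b(f(b)-f(b+1))$ for $b<N$ and $v_b=0$ otherwise. This gives
\[\sum_a(f(a)-f(N))^2\le\sum_{b<N}4b^2(f(b)-f(b+1))^2,\]
so $\lambda_2(L_i)\ge1$. By construction $d_\delta\le r_0$ and $c=n/n_2\le2R$. We may thus use the preceding results with $r=r_0$.

Let $A_1$ consist of the first $m$ vertices of $V_1$ and the first $mR$ vertices of $V_2$. It is $o(1)$-sparse because $R\to\infty$. Apply Lemma~\ref{lem:stop} with $i=1$ and $j=2$. For a vertex $z$ at position $a$ of its path, let $F(z)=\frac14\sum_{b<a}1/b$. On $A_1$ we have $-\Liso F=1$. Along an inter-cluster edge that meets $A_1$, the function $F$ changes by $O(\ln R)$. Since $r\ln^2R\to0$, uniformly for $z\in A_1$,
\[-(LF)(z)=1+o(1),\qquad\sum_{z'}w_{zz'}(F(z')-F(z))^2\le\tfrac12+o(1).\]
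By Dynkin's formula, the martingale $F(X_t)+\int_0^t(LF)(X_u)\,du$, stopped at $\min\{T_0,\ln n\}$, has mean zero and variance at most $\ln n$. When the walk exits $A_1$, we have $F\ge\frac14\ln m=(1-o(1))\tau$. On the event $T_0\le(1-\eta)\tau$, the stopped martingale is therefore at least $(\eta-o(1))\tau$. By Chebyshev's inequality this event has probability $o(1)$. With Lemma~\ref{lem:stop}(ii), it follows that $T_0/\tau\to1$ and $T/\tau\to1$ in probability.

Before time $T_0$ the walk moves from $V_1$ to $V_2$ at rate exactly $r$, returns at rate $r/R$, and visits no other cluster. The probability of a change of cluster during $[(1-\eta)\tau,(1+\eta)\tau]$ is at most $2\eta s$. Letting $\eta\to0$ gives
\[\PP(Y=1)\to e^{-s},\qquad\PP(Y=2)\to1-e^{-s}.\]

We have $E_{12}(t)=O(\sqrt{n_2/n_1})=o(1)$. To find $E_{22}$, write $QKQ$ in the orthonormal basis $\one_l/\sqrt{n_l}$ of the range of $Q$. Its diagonal entries are $1-\cut(V_l,V_l^c)/(rn_l)$, and its other entries are $\cut(V_l,V_{l'})/(r\sqrt{n_ln_{l'}})$. This matrix converges to
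\[\begin{pmatrix}1&0\\0&0\end{pmatrix}\quad(k=2),\qquad(1)\oplus\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus I_{k-3}\quad(k\ge3).\]
By \eqref{reduced}, $E_{22}(T)$ tends in probability to $e^s$ and to $e^s\cosh s$, respectively. Lemma~\ref{lem:stop}(i) gives $h_2(x)\to\varphi_k(s)$. Since $\theta\to0$ and $h_1(x)=O(1)$, also $\ell_2(x)\to\varphi_k(s)$.

Finally, $\ip{u_x-\mu_1}{\mu_2}=(h_2(x)-E_{12}(0))/n_2$ and $\|\mu_2\|_2\le n_2^{-1/2}$. Hence
\[2\min_{O^TO=I}\|UO-\Uiso\|_{2,\infty}\ge\|u_x-\mu_1\|_2\ge(\varphi_k(s)-o(1))\sqrt{c/n}.\]
The last claim follows from $\varphi_k(s)\ge s=\frac14r_0\ln n$.
\end{proof}

\subsection{Proofs for Section~\ref{s:thr}}
For a matrix $M$ write $M^\circ=(I-Q)M(I-Q)$. Let $\tilde P=P-P^\circ=PQ+QP-QPQ$. For $x\in V_i$ and $z\in V_j$,
\[\tilde P_{xz}=\frac{h_j(x)}{n_j}+\frac{h_i(z)}{n_i}-\Gamma_{ij},\qquad\Gamma_{ij}=\frac{\one_i^TP\one_j}{n_in_j}=\frac{(Qh_i)(z)}{n_i}.\]
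Define
\begin{equation}\label{B}
b_x=\frac{h_i(x)-\alpha_i/2}{n_i},\qquad B_{xz}=b_x+b_z-\tilde P_{xz}.
\end{equation}
The matrix $B$ is symmetric and vanishes on the diagonal blocks $V_i\times V_i$.

\begin{lemma}\label{lem:cert}
Let $N$ be a symmetric matrix that vanishes on the diagonal blocks, and let $2\delta>4r^2+\|N\|_2$. Suppose $(B+N^\circ)_{xz}\ge\delta\omega_{ij}$ whenever $x\in V_i$, $z\in V_j$ and $i\ne j$. Then $Q$ is the unique solution of \eqref{sdp}.
\end{lemma}
\begin{proof}
Let $Z$ be feasible. The constraints give
\[\Delta:=\tr((I-Q)Z)=\frac12\sum_{i\ne j}\omega_{ij}\,\one_i^TZ\one_j\ge0,\]
where the sum is over ordered pairs. Since $(Q-Z)\one=0$ and $\ip BQ=0$, we have $\ip{\tilde P}{Q-Z}=\ip BZ$. The matrix $N^\circ$ vanishes on the diagonal blocks, and $\|P^\circ\|_2\le4r^2$. Therefore
\[\ip P{Q-Z}=\ip{B+N^\circ}Z-\ip{P^\circ+N^\circ}Z\ge(2\delta-4r^2-\|N\|_2)\,\Delta.\]
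This is positive unless $\Delta=0$. In that case $Z$ is block diagonal because $Z\ge0$, and $Z=QZQ$ because $Z\succeq0$. The constraint $Z\one=\one$ then gives $Z=Q$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
(a) We may assume $\varepsilon<\kappa_k$. Let $s=(\kappa_k-\varepsilon)/4<\ln\frac32$, take $r=4s/\ln n$, and define $\delta>0$ by $\varphi_k(s)=\frac12-3\delta$. Call a vertex $z$ \emph{typical} if $|(h_l-Qh_l)(z)|\le\sqrt r$ for every $l$, and let $A$ be the set of the other vertices. By \eqref{poinc} and \eqref{series},
\[Q\Big(\sum_l(h_l-Qh_l)^2\Big)\le Q\Big(\sum_l(\Liso P\one_l)^2\Big)\le\|\Liso P\|_\infty^2\,\one=O(r^2)\,\one.\]
So $A$ is $O(r)$-sparse, whatever the value of $k$.

Let $x\in V_i$ and $z\in V_j$ with $i\ne j$. If $z$ is typical, then $h_j(z)=1+o(1)$ and $h_i(z)/n_i=\Gamma_{ij}+o(1/n_i)$. By \eqref{B} and Theorem~\ref{thm:dir}, for large $n$,
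\[B_{xz}=\omega_{ij}\big(\tfrac12-\ell_j(x)+o(1)\big)\ge2\delta\omega_{ij}.\]
By symmetry, the same lower bound holds if $x$ is typical.

To handle the remaining pairs, set $N_{xz}=\tilde P_{xz}$ if $x$ and $z$ both belong to $A$ and lie in different clusters. Set $N_{xz}=0$ otherwise. For the remaining pairs,
\[(B+N)_{xz}=b_x+b_z\ge2\delta\omega_{ij},\]
by the bound on $1-h_i(x)$ in Theorem~\ref{thm:dir}. Thus $B+N\ge2\delta\omega_{ij}$ on every block $V_i\times V_j$ with $i\ne j$.

On such a block the entries of $N$ are $O(\omega_{ij})$, because $\|P\|_\infty=O(1)$. They are supported on $A\times A$, so the entries of $QN$, $NQ$ and $QNQ$ there are $O(r\omega_{ij})$. Hence $B+N^\circ\ge\delta\omega_{ij}$ on the block for large $n$. Moreover,
\[|N|\le\Pi_A\big(|P|Q+Q|P|+Q|P|Q\big)\Pi_A.\]
Since $|P|$ is symmetric, $\|\,|P|\,\|_2\le\|P\|_\infty$. By \eqref{sparse} we obtain $\|N\|_2=O(\sqrt r)$. Lemma~\ref{lem:cert} now applies for all large $n$. The estimates depend on $k$ only through the two possible values of $s$ and $\delta$, so $n_0$ depends only on $\varepsilon$.

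(b) Theorem~\ref{thm:norm} gives $\|P-Q\|_\infty\le1/3$. By \eqref{rows}, $\|h_l-\one_l\|_\infty\le1/6$ for all $l$. For $i\ne j$ it follows that $\Gamma_{ij}\ge-\frac16\min\{1/n_i,1/n_j\}\ge-\omega_{ij}/12$, and therefore
\[B_{xz}\ge\Big(\frac56-\frac12-\frac16-\frac1{12}\Big)\omega_{ij}=\frac{\omega_{ij}}{12}.\]
Apply Lemma~\ref{lem:cert} with $N=0$ and $\delta=1/12$.

(c) Take $s=(\kappa_k+\varepsilon)/4$ in Example~\ref{ex}, so that $\varphi_k(s)>1/2$. By \eqref{voronoi}, the point $u_x$ is eventually strictly closer to $\mu_2$ than to $\mu_1$ along every sequence with $R\to\infty$ and $n\ge e^R$. Hence there is one large $R$ for which this holds for all $n\ge e^R$. Otherwise, choosing an exceptional $n$ for each $R$ would produce a sequence along which it fails. Put $c_0=2R$. Moving $x$ from $V_1$ to $V_2$ strictly lowers the k-means cost.

In all three cases $r<1/2$, after increasing the lower bound on $n$ in (a) and (c) if necessary. The final assertion then follows from \cite[Theorem~2.2]{BDS}.
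\end{proof}

\end{document}
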